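# A converse to the sampling theorem for graph approximations to geodesics

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

In [1] Bernstein, de Silva, Langford and Tenenbaum study a finite set $X$ of data points on a compact, geodesically convex submanifold $M^d\subset\mathbb R^n$. A graph $G$ on $X$, with edges measured by their Euclidean lengths, defines a distance $d_G$, which the Isomap algorithm uses in place of the geodesic distance $d_M$. They prove that

$$(1-\lambda_1)\,d_M(x,y)\le d_G(x,y)\le(1+\lambda_2)\,d_M(x,y)\qquad\text{for all }x,y\in X,\tag{1}$$

provided that $G$ has all the short edges and no long ones, and that $X$ is a *$\delta$-sample* for small enough $\delta$. This means that every point of $M$ is within geodesic distance $\delta$ of $X$. Call the maximum of $|d_G/d_M-1|$ the *distortion* of $G$. Their conditions give distortion $O(\delta^{2/3})$.

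The same order is obtained under other hypotheses in [2, 3]. Arias-Castro, Javanmard and Pelletier [4] improve it to $O(\delta)$ when $M$ is isometric to a convex domain. With $N$ points, this guarantee is at best of order $N^{-1/d}$. The lower bounds in [5, 6] are minimax bounds for arbitrary estimators. The one in [5] has order $\delta^2$ and is attained by reconstructing a mesh. These results do not say which samples allow a graph to satisfy (1), or what could be gained by choosing the points and edges freely.

In this paper we prove a converse to the theorem of [1], in dimension $d\ge2$. We call $M$ *curved* if some geodesic has non-zero acceleration in $\mathbb R^n$ somewhere, and *everywhere curved* if the acceleration of a geodesic never vanishes. The simplest case of the converse is this.

**Sampling Theorem.** *Let $M$ be closed and everywhere curved, and let $X$ be a $\delta_0$-sample, where $\delta_0$ depends only on $M$. Up to constant factors, the least distortion of any graph on $X$ is the least $w$ such that every geodesic arc of length $\sqrt w$ passes within $w$ of a data point.*

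The difficulty is that (1) concerns only pairs of data points. One might hope to leave a thin tube empty by arranging that no pair needs to use it. We show that this cannot be done, although $\delta_0$ does not shrink with the distortion. Some coarse hypothesis is needed, since $X$ could otherwise lie along one short geodesic.

The converse gives two bounds for graphs on $\delta_0$-samples of $N$ points, valid on every compact, curved, geodesically convex $M$.

1. The least possible distortion has order exactly $N^{-2/(2d-1)}$.
2. The *absolute error* $\max|d_G-d_M|$ is at least $cN^{-3/(2d-1)}$. On the Clifford torus this is attained, in every dimension, up to a power of $\log N$.

Section 1 fixes the notation. Section 2 introduces a "needle condition" and shows that it is sufficient for (1). Section 3 proves the converse, Main Theorem A. In Section 4 we deduce Main Theorem B, which contains the statement displayed above, and Main Theorem C, on the least numbers of vertices and edges. Absolute error is treated in Main Theorem D of Section 5. Section 6 discusses the limits of the results, and an Appendix proves an equidistribution lemma used in Section 5.

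## 1 Samples and graphs

Throughout, $M$ is a compact smooth submanifold of $\mathbb R^n$ of dimension $d\ge2$, possibly with boundary and corners. It is *closed* if it has no boundary. We assume that $M$ is *geodesically convex*: any two points $x,y$ are joined by a geodesic of length $d_M(x,y)$. Geodesics have unit speed, and $\gamma_v$ is the geodesic with initial velocity $v$.

A unit tangent vector $v$ is *curved* if $\ddot\gamma_v(0)\ne0$. We always assume that $M$ is curved, so that there is such a vector at an interior point. Otherwise $M$ is a convex subset of an affine subspace, and the complete graph is exact.

**Examples.** The Swiss roll is curved, and so is every closed submanifold. A closed submanifold of a round sphere is everywhere curved. This includes the Clifford torus $(S^1)^d\subset\mathbb R^{2d}$, a product of unit circles.

The *$\epsilon$-rule* joins $x$ and $y$ whenever $\|x-y\|<\epsilon$. As in [1], $1/r_0$ is the largest acceleration of a geodesic, and $s_0>0$ is such that $\|x-y\|<s_0$ implies $d_M(x,y)\le\pi r_0$. The positive constants $c,C$, and those implied by $O(\cdot)$, never depend on the sample, the graph or the error parameters.

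We quote two facts from [1, Lemma 3 and Corollary 4].

**Lemma 1.** *The ends of a geodesic arc of length $D\le\pi r_0$ are at least $D-D^3/24r_0^2$ apart. If all edges of $G$ have length at most $\epsilon$, where $\epsilon<s_0$ and $\epsilon\le3r_0\sqrt{\lambda_1}$, then $d_G\ge(1-\lambda_1)d_M$.*

We also need to know that short paths are nearly straight.

**Lemma 2.** *A path in $\mathbb R^n$ from $x$ to $y$ of length at most $\|x-y\|+E$ stays within $\frac12\sqrt{E(2\|x-y\|+E)}$ of the segment $[x,y]$.*

**Proof.** The path lies in an ellipsoid with foci $x,y$, and the stated quantity is its minor semi-axis. Every point of the ellipsoid is within that distance of the focal segment. □

## 2 The needle condition

A path which follows a geodesic must place its vertices accurately across the geodesic, but need not place them accurately along it.

**Definition.** $X$ satisfies the *$(\ell,w)$-needle condition* if every geodesic arc of length $\ell$ passes within Euclidean distance $w$ of a point of $X$.

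This is a single-scale version of the condition defining a dense forest [8]. The next theorem is the easy direction. Its quadratic estimate is in the spirit of [4], and thin strips are used for random planar samples in [7].

**Theorem 3.** *Let $0<\lambda_1\le\lambda_2\le1/4$, and suppose $\epsilon=3r_0\sqrt{\lambda_1}<s_0$. If $X$ satisfies the $(\ell,w)$-needle condition with*

$$\ell=r_0\sqrt{\lambda_1}/2,\qquad w=r_0\sqrt{\lambda_1\lambda_2}/5,$$

*then the $\epsilon$-rule graph satisfies (1).*

**Proof.** Lemma 1 gives the left-hand inequality. Let $\gamma:[0,L]\to M$ be a shortest geodesic between data points $x,y$. If $L\le3\ell$, then $xy$ is an edge and we are done.

Otherwise start from $t_0=0$, $x_0=x$. While $L-t_i>3\ell$, choose $t_{i+1}\in[t_i+\ell,t_i+2\ell]$ and a data point $x_{i+1}$ within $w$ of $\gamma(t_{i+1})$. Finish with $t_k=L$, $x_k=y$. Every gap $\Delta_i=t_i-t_{i-1}$ lies in $[\ell,3\ell]$. Since $3\ell+2w<\epsilon$, the $x_i$ form a path in the graph.

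Put $e_i=x_i-\gamma(t_i)$, $a_i=\gamma(t_i)-\gamma(t_{i-1})$ and $u_i=a_i/\|a_i\|$. The inequality of arithmetic and geometric means gives

$$\|x_i-x_{i-1}\|\le\|a_i\|+\langle u_i,e_i-e_{i-1}\rangle+\frac{\|e_i-e_{i-1}\|^2}{2\|a_i\|}.$$

The first terms sum to at most $L$. Since $\|a_i\|\ge2\ell/3$ and $k\le L/\ell$, the last terms sum to at most $3Lw^2/\ell^2$.

Since $e_0=e_k=0$, the middle terms sum to $\sum_{i=1}^{k-1}\langle u_i-u_{i+1},e_i\rangle$. At either end of the $i$th piece, $\dot\gamma$ is within $\Delta_i/2r_0$ of its average $a_i/\Delta_i$, and hence within $\Delta_i/r_0$ of $u_i$. This sum is therefore at most $2Lw/r_0$. Altogether

$$d_G(x,y)\le(1+3w^2/\ell^2+2w/r_0)L\le(1+\tfrac{22}{25}\lambda_2)L.\qquad\square$$

## 3 Necessity of the needle condition

To treat relative and absolute error together, we take $0<a\le\eta$ and assume only that

$$d_M-a^2(d_M+a)\le d_G\le d_M+\eta^2(d_M+a)\qquad\text{on }X\times X.\tag{2}$$

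This follows from (1) when $a=\sqrt{\lambda_1}$ and $\eta=\sqrt{\lambda_2}$. It also holds, with $\eta=a$, if the absolute error is at most $a^3$.

The idea is that a short graph path between two data points supplies further data points near the segment between them. A point one eighth of the way along a segment moves only one eighth as far as the distant endpoint does. So if we can locate data points roughly throughout a box, we can locate them more accurately in a smaller one. The gain is large enough to make the box proportionally thinner at each stage.

Write points of $\mathbb R^d$ as $(t,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $Q(L,W)$ be the closed unit ball of the norm

$$|(t,z)|_{L,W}=\max(|t|/L,\ \|z\|/W).$$

Fix $\sigma=1/100$ and $\kappa=1/2400$. A set $Y$ *fills* $Q(L,W)$ if every point of this box is within $\sigma$ of a point of $Y$ in this norm.

**Zoom Lemma.** *Let $0<W\le L$, and let $Y$ fill $Q(L,W)$. Suppose any two points $y,y'$ of $Y\cap Q(L,W)$ are joined by a finite sequence in $Y$ such that:*

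1. *every term is within Euclidean distance $\kappa W$ of $[y,y']$;*
2. *consecutive terms differ by at most $\kappa L$ in their $t$-coordinates.*

*Then $Y$ fills $Q(L/2,W')$ whenever $W/4\le W'\le W/2$.*

**Proof.** We measure distances in $|\cdot|_{L,W}$. Let $q\in Q(L/2,W')$. It suffices to find a point of $Y$ within $\sigma/4$ of $q$.

Choose $y\in Y$ within $\sigma$ of $q-(3\sigma L,0)$. Then choose $y'\in Y$ within $\sigma$ of $y+8(q-y)$. All these points are within $29\sigma$ of $q$, so they lie in $Q(L,W)$. The point $q^*=y+(y'-y)/8$ is within $\sigma/8$ of $q$.

The vector $y'-y$ has $t$-coordinate at least $15\sigma L$, and its $z$-component has length at most $9\sigma W$. Distance along $[y,y']$ is therefore the difference of $t$-coordinates divided by $L$.

Let $x$ be the first term of the sequence from $y$ to $y'$ with $t(x)\ge t(q^*)$. By condition 2, $t(x)-t(q^*)\le\kappa L$. By condition 1, $x$ is within $\kappa$ of a point of the segment, and that point is then within $2\kappa$ of $q^*$. Hence $x$ is within $3\kappa+\sigma/8=\sigma/4$ of $q$. □

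We now return to the manifold. Let $\mathcal V$ be a compact set of unit tangent vectors based at interior points. For $v\in\mathcal V$ based at $p$, let $P$ be orthogonal projection onto the affine tangent space at $p$. Use orthonormal coordinates $(t,z)$ there, with origin $p$ and with $v=(1,0)$.

Let $U=\{x\in M:\|x-p\|<\rho_1\}$. For all sufficiently small $\rho_1$, uniformly in $v$, the set $U$ misses the boundary, $P(U)$ contains the ball of radius $\rho_1/2$ about the origin, and

$$d_M(x,y)\le2\|Px-Py\|\qquad(x,y\in U).\tag{3}$$

Given $\theta\in(0,1]$, call a pair $x,y\in U$ *aligned with $v$* if $Px-Py=(t,z)$ with $\|z\|\le\theta|t|$.

**Lemma 4.** *If every vector in $\mathcal V$ is curved, then $\theta$, $\rho_1$ and $B\ge1$ can be chosen so that, whenever (2) holds, every edge aligned with some $v\in\mathcal V$ has length at most $Ba$.*

**Proof.** By Taylor's theorem, a geodesic of length $D$ has chord

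$$D-\|\ddot\gamma(0)\|^2D^3/24+O(D^4).$$

The shortest geodesic joining an aligned pair has length $O(\rho_1)$ and initial velocity within $O(\theta+\rho_1)$ of $\pm v$. For small $\theta$ and $\rho_1$, compactness shows that its chord is at most $D-cD^3$. If the pair is an edge, its graph distance equals this chord. Then (2) gives $cD^3\le a^2(D+a)$, so $D=O(a)$. □

**Proposition 5.** *Fix $\mathcal V$, $\theta$, $\rho_1$ as above and $B\ge1$; the vectors need not be curved. There are constants $\delta_0,\eta_0,C$ with the following property. Suppose $X$ is a $\delta_0$-sample, (2) holds with $a\le\eta\le\eta_0$, and every edge aligned with $v\in\mathcal V$ has length at most $Ba$. Then $\gamma_v([-Ca,Ca])$ passes within $Ca\eta$ of a data point.*

**Proof.** Put $\beta=\kappa\theta/4$ and $\rho=\min(\rho_1/5,\ \kappa\beta r_0/12)$. Take $\delta_0=\sigma\beta\rho$ and a small $\eta_0\le\kappa\beta/12$. Define

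$$L_k=2^{-k}\rho,\qquad W_k=L_k\max(2^{-k}\beta,\ 12\eta/\kappa).$$

Then $W_k\le\beta L_k$, the ratio $W_{k+1}/W_k$ lies in $[1/4,1/2]$, and

$$6L_k(L_k/r_0+\eta)\le\kappa W_k.\tag{4}$$

Let $Y=P(X\cap U)$. By (3), each point of $Q(L_0,W_0)$ is the projection of a point of $M$ within $3\rho$ of $p$. Since $\delta_0=\sigma W_0$, it follows that $Y$ fills this box.

Suppose $Y$ fills $Q(L,W)$, where $L=L_k$, $W=W_k$ and $\kappa L\ge Ba$. We check the hypotheses of the Zoom Lemma. Let $x,x'\in X\cap U$ project into the box. By (3) both are within geodesic distance $3L$ of $p$. Since $a\le L$, Lemma 1 and (2) give

$$d_G(x,x')-\|x-x'\|\le9L^3/r_0^2+7\eta^2L\le9L(L/r_0+\eta)^2\le4L.$$

By Lemma 2 and (4), a shortest graph path stays within $6L(L/r_0+\eta)\le\kappa W$ of $[x,x']$. Its vertices are within $4L$ of $p$, so they lie in $U$, and their projections satisfy condition 1.

Along any edge of this path, $z$ changes by at most $4W\le\theta\kappa L$. If $t$ changed by more than $\kappa L$, the edge would be aligned with $v$ and longer than $Ba$. This proves condition 2. Hence $Y$ fills $Q(L_{k+1},W_{k+1})$.

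Continue to the first $k$ with $\kappa L_k<Ba$. Then $L_k=O(a)$ and $W_k=O(a^2+a\eta)=O(a\eta)$. Some $x\in X\cap U$ has $Px=(t,z)\in Q(L_k,W_k)$. Since $P\gamma_v(t)$ is within $t^2/2r_0$ of $(t,0)$, inequality (3) gives $d_M(x,\gamma_v(t))=O(a\eta)$. □

**Main Theorem A.** *Let $\mathcal V$ be a compact set of curved unit vectors at interior points of $M$. There are constants $\delta_0,\eta_0,C$, depending only on $M$ and $\mathcal V$, for which the following holds. Suppose that*

1. *$X$ is a $\delta_0$-sample;*
2. *some graph on $X$ satisfies (2), with $0<a\le\eta\le\eta_0$.*

*Then for every $v\in\mathcal V$, the arc $\gamma_v([-Ca,Ca])$ passes within $Ca\eta$ of a data point.*

**Proof.** Combine Lemma 4 and Proposition 5. □

Under (1), these arcs have length of order $\sqrt{\lambda_1}$, and the tolerance has order $\sqrt{\lambda_1\lambda_2}$. Both agree with Theorem 3.

**Aside.** Klein and Kutz [9] also use small distortion among all vertices to force new vertices, in their work on plane triangulations. There the new vertices come from crossings of paths. Here they come from the prohibition of long edges.

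## 4 Optimal graphs and optimal samples

First we fix the sample and vary the graph. Let $\omega(X)$ be the infimum of those $w$ for which $X$ satisfies the $(\sqrt w,w)$-needle condition. A finite $\delta$-sample has $0<\omega(X)\le\delta$.

**Main Theorem B.** *Let $M$ be closed. There are constants $\delta_0,c,C$, depending only on $M$, such that for every $\delta_0$-sample $X$:*

1. *the least distortion of an $\epsilon$-rule graph on $X$ lies between $c\,\omega(X)$ and $C\,\omega(X)$;*
2. *if $M$ is everywhere curved, every graph on $X$ has distortion at least $c\,\omega(X)$.*

Thus, on a closed and everywhere curved manifold, a well-tuned $\epsilon$-rule is within a constant factor of the best graph on each individual sample. This holds even if the competing graph is chosen with full knowledge of $M$.

**Proof.** For the upper bound, apply Theorem 3 with $\lambda_1=\lambda_2$ equal to a large constant multiple of $\omega(X)$.

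For the lower bounds, let $G$ have distortion at most $a^2$. We must show that $\omega(X)=O(a^2)$. Since $\omega(X)\le\delta_0$, we may assume that $a$ is small. Then (2) holds with $\eta=a$. Statement 2 follows from Main Theorem A, with $\mathcal V$ the set of all unit vectors.

For statement 1, let $G$ be an $\epsilon$-rule graph. Choose a curved vector $v$ and a compact neighbourhood $\mathcal V$ of $v$ consisting of curved vectors. Let $B$ and $C$ be the constants of Lemma 4 and Main Theorem A. Applying that theorem to $v$ and to $\dot\gamma_v((2C+B+1)a)$, we obtain data points $x,y$ near the base point of $v$ with

$$y-x=tv+O(a^2),\qquad(B+1)a\le t\le(4C+B+1)a.$$

For small $a$, these points are aligned with $v$ and more than $Ba$ apart. By Lemma 4 they are not joined, so $\epsilon=O(a)$. All edges are therefore short, and Proposition 5 applies to the set of all unit vectors. □

**Example.** Take a square grid of $N$ points on the Clifford torus. A geodesic midway between two grid hyperplanes shows that $\omega(X)$ has order $N^{-1/d}$. For large $N$, no graph on the grid has distortion of smaller order.

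**Example.** The curvature hypothesis in statement 2 cannot be dropped. Suppose that a ball of radius $2\delta$ in $M$ is a round ball in an affine subspace. Take a very fine sample whose $\epsilon$-rule graph has distortion $\lambda$, with $\epsilon$ much smaller than $\delta$. Delete the points in the concentric ball of radius $\delta$, and join all remaining pairs in the larger ball. Every path through the hole can be shortcut, and the new edges are exact, so the distortion is still at most $\lambda$. We obtain $2\delta$-samples with $\omega(X)\ge c\delta^2$ and arbitrarily small distortion.

Now we allow the sample to vary as well.

**Main Theorem C.** *Let $M$ be curved and geodesically convex. There are constants $\delta_0,\lambda_0,c,C$, depending only on $M$, such that for $0<\lambda_1\le\lambda_2\le\lambda_0$, every graph on a $\delta_0$-sample which satisfies (1) has at least*

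$$c\,\lambda_1^{-d/2}\lambda_2^{-(d-1)/2}\ \text{ vertices}\qquad\text{and}\qquad c\,\lambda_1^{-d/2}\lambda_2^{-(d-1)}\ \text{ edges}.$$

*Conversely, some $\delta_0$-sample has an $\epsilon$-rule graph which satisfies (1) and has at most these numbers of vertices and edges, with $C$ in place of $c$.*

Taking $\lambda_1=\lambda_2$ gives the rate $N^{-2/(2d-1)}$.

**Proof.** We prove the lower bounds assuming only (2), with $\eta$ small. Give the unit tangent bundle its natural measure. Choose a compact set $\mathcal V$ of curved vectors at interior points, and a compact set $\mathcal V_0$ of positive measure in the interior of $\mathcal V$.

For a point $x$ and a unit vector $u$ in $\mathbb R^n$, let $S(x,u)$ consist of the unit tangent vectors $(p,v)$ such that

$$\|v-u\|\le C'\eta,\qquad\|p+tu-x\|\le C'a\eta\quad\text{for some }|t|\le C'a.$$

Here $C'$ is a large constant. The possible base points lie in $O(1/\eta)$ balls of radius $a\eta$. At each of them the possible directions have measure $O(\eta^{d-1})$. So $S(x,u)$ has measure $O(a^d\eta^{2(d-1)})$.

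*Vertices.* By Main Theorem A, each $(p,v)\in\mathcal V_0$ has a data point $x=p+tv+O(a\eta)$ with $t=O(a)$. The vector $v$ is within $O(a)$ of the unit sphere of $T_xM$. Hence $(p,v)\in S(x,u)$ for some $u$ in a fixed $\eta$-dense subset of that sphere, of size $O(\eta^{1-d})$. Each vertex thus accounts for measure $O(a^d\eta^{d-1})$, and

$$|X|\ge c\,a^{-d}\eta^{-(d-1)}.\tag{5}$$

*Edges.* Apply Main Theorem A to $\dot\gamma_v(\pm2Ca)$. This gives data points $x,y$, both of the form $p+tv+O(a\eta)$ with $t=O(a)$, such that $\|x-y\|$ has order $a$ and $y-x$ has direction $v+O(\eta)$. By (2) and Lemma 1,

$$d_G(x,y)\le(1+O(\eta^2))\|x-y\|.$$

Projecting a shortest path onto the line $xy$, we see that one of its edges makes an angle $O(\eta)$ with $y-x$. Let this edge start at $x'$ and have direction $u$. By Lemma 2, $x'$ is within $O(a\eta)$ of $[x,y]$, so $(p,v)\in S(x',u)$. Each edge supplies two such sets, one for each orientation. There are therefore at least $c\,a^{-d}\eta^{-2(d-1)}$ edges.

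*Construction.* We place the points on walls, as is done in shortest-path algorithms for polyhedral surfaces [10]. Let $\ell,w,\epsilon$ be as in Theorem 3. Cover $M$ by finitely many fixed charts which are bi-Lipschitz for Euclidean distance. For small $\ell$, each geodesic arc of length $\ell$ lies in one chart, and some coordinate changes along it by at least $c_1\ell$, where $c_1>0$ is fixed. So the arc meets the set $Z$ of points at which some chart coordinate belongs to $c_1\ell\mathbb Z$.

Let $X$ be a maximal $w$-separated subset of $Z$. It satisfies the $(\ell,w)$-needle condition. Hence it is an $O(\ell)$-sample, and its $\epsilon$-rule graph satisfies (1). A ball of radius $\epsilon=6\ell$ meets $O(1)$ walls, so it contains $O((\ell/w)^{d-1})=O(\lambda_2^{-(d-1)/2})$ data points. This bounds the degrees. Since $O(\lambda_1^{-d/2})$ such balls cover $M$, both upper bounds follow. □

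**Remark.** Counting edges inside thin ellipsoids is familiar from Euclidean spanners [11], where one is free to choose a hard point set. Main Theorem A makes the method available for an arbitrary $\delta_0$-sample.

## 5 Extending Main Theorem C to absolute error

A chord of length $s$ falls short of its arc by $O(s^3)$, and a long path has about $1/s$ chords. One therefore expects an absolute error of order $s^2$. Our lower bound charges only for a single chord. The next theorem shows that the accumulation can indeed be prevented, up to logarithms.

**Main Theorem D.** *Let $M$ be curved and geodesically convex. There are constants $\delta_0,c,C$, depending only on $M$, such that:*

1. *every graph on a $\delta_0$-sample of $N$ points has absolute error at least $cN^{-3/(2d-1)}$;*
2. *if $M$ is the Clifford torus, then for all large $N$ some graph on a $\delta_0$-sample of at most $N$ points has absolute error at most $N^{-3/(2d-1)}(\log N)^C$.*

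**Proof of statement 1.** Suppose the absolute error is at most $a^3$. We may assume that $a$ is small. Then (5), with $\eta=a$, gives $N\ge c\,a^{-(2d-1)}$. □

For statement 2 we first allow an edge to carry a *toll* in addition to its length. We make tolls and zigzags together cancel the shortfall of the chords, and then replace the tolls by small detours. The use of layers, equidistributed sequences and costly connections between networks comes from Burago and Ivanov [12]. They work in the plane and may assign edge lengths freely.

Identify $M$ with $(\mathbb R/2\pi\mathbb Z)^d$, with coordinates $(t,z)$, and put $m=d-1$. Let $\nu$ be a large integer and $s=2\pi/\nu$. A displacement $(s,sp)$ with *slope* $p\in[-2,2]^m$ has chord

$$sf(p)-s^3q(p)+O(s^5),\qquad f(p)=\sqrt{1+\|p\|^2},\qquad q(p)=\frac{1+\sum_jp_j^4}{24f(p)}.$$

This follows from $4\sin^2(y/2)=y^2-y^4/12+O(y^6)$.

Let $H_p(u)=\frac12f''(p)(u,u)$, and let $V_p$ be the Voronoi cell of the origin in $\mathbb Z^m$ for this quadratic form. The forms are uniformly positive definite, so the cells have bounded diameter and boundedly many facets. Choose a point $r_p(u)$ of $V_p$ in each coset $u+\mathbb Z^m$, and put

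$$g_p(u)=H_p(r_p(u))=\min_{k\in\mathbb Z^m}H_p(u+k).$$

The mean of $r_p$ over $\mathbb R^m/\mathbb Z^m$ is zero, by symmetry. The mean $\bar g_p$ of $g_p$ is a Lipschitz function of $p$.

**Lemma 6.** *There is a constant $J$ such that the following holds for large $\nu$, with $\Lambda=(\log\nu)^J$. Fix $p\in[-2,2]^m$ and choose $\phi$ uniformly in $[0,1)^m$. With probability at least $1/2$,*

$$\Big|\sum_{i\in I}\big(g_p(u+i\phi)-\bar g_p\big)\Big|\le\Lambda,\qquad\Big\|\sum_{i\in I}r_p(u+i\phi)\Big\|\le\Lambda$$

*for every $u\in\mathbb R^m$ and every interval $I$ of at most $\nu$ integers.*

The proof is in the Appendix. When these inequalities hold we say that $\phi$ *suits* $p$. Take an $s$-dense set $\mathcal P\subset[-1,1]^m$ of $O(\nu^m)$ points. By independent trials, we can choose $O(\log\nu)$ values of $\phi$ so that each point of $\mathcal P$ is suited by one of them.

Fix an integer $b$, and put $h=1/(b\nu)$ and $\zeta=(2\pi b)^{-2}$, so that $sh^2=\zeta s^3$. Take $b$ large enough, independently of $\nu$, that $h\|r_p(u)\|\le s$ and

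$$\tau(p):=q(p)-\zeta\bar g_p>0\qquad\text{for all }p\in[-2,2]^m.\tag{6}$$

Let $\tau_0$ be a constant greater than $\max\tau$, and let $\alpha=(\sqrt5-1)/2$. For $I$ as in Lemma 6 and $y\in[0,1]$, the number of $i\in I$ with fractional part $\{i\alpha\}<y$ is $y|I|+O(\log\nu)$ [13, Chapter 2, Theorem 3.4].

We build one *network* for each chosen $\phi$ and each of the $d$ choices of $t$-axis. Its $i$th wall, for $0\le i<\nu$, consists of the $(b\nu^2)^m$ *sites*

$$\Big(is,\ sh\big(k+\tbinom i2\phi\big)\Big),\qquad k\in\mathbb Z^m.$$

The slopes from wall $i$ to wall $i+1$ form the coset $h(\mathbb Z^m+i\phi)$. At the *seam*, from wall $\nu-1$ to wall $0$, they form some other coset of $h\mathbb Z^m$. Sites of different networks count as distinct. There are two kinds of edge.

1. A *step* joins a site of wall $i$ to a site of the next wall, whenever the slope $p$ is within $2s$ of a point of $\mathcal P$ which $\phi$ suits. Its toll is $\tau_0s^3$ if $\{i\alpha\}<\tau(p)/\tau_0$, and zero otherwise.
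2. A *transfer* joins any two sites, in any networks, at geodesic distance at most $5\sqrt d\,s$. Its toll is $T=\Lambda^2s^3$.

The cost of an edge is its chord plus its toll. Let $d_\Gamma$ denote the least cost of a path.

**Lemma 7.** *For all pairs of sites, $|d_\Gamma-d_M|=O(T)$.*

**Proof.** Given a unit vector $\xi\in\mathbb R^d$, define the *excess* of an oriented edge to be its cost minus the inner product of $\xi$ with its displacement.

*The cancellation.* Let $\xi=(1,p_0)/f(p_0)$, where $p_0$ is within $O(s)$ of a point $p_*\in\mathcal P$ suited by $\phi$. A forward step of slope $p$ has excess

$$s\big[f(p)-f(p_0)-f'(p_0)(p-p_0)\big]-s^3q(p)+\text{toll}+O(s^5).\tag{7}$$

When $p-p_0=O(s)$, this equals

$$sH_{p_*}(p-p_0)-s^3q(p_*)+\text{toll}+O(s^4).\tag{8}$$

Put $u=-p_0/h$. At wall $i$, away from the seam, the first term of (8) is at least $\zeta s^3g_{p_*}(u+i\phi)$. Equality holds for the *preferred slope*

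$$p=p_0+h\,r_{p_*}(u+i\phi),$$

which is within $s$ of $p_0$.

Consider one slope within $O(s)$ of $p_0$ at each wall of an interval $I$ which avoids the seam. Each has $\tau(p)=\tau(p_*)+O(s)$. Comparing with the thresholds $\tau(p_*)/\tau_0\pm O(s)$, we find that the tolls total $s^3(|I|\tau(p_*)+O(\log\nu))$. By (6), (8) and Lemma 6, the total excess is at least $-O(\Lambda s^3)$. For the preferred slopes it is also at most $O(\Lambda s^3)$.

The lower bound holds for arbitrary steps. Indeed, the first term of (7) is at least $cs\|p-p_0\|^2$. If $\|p-p_0\|$ exceeds a large constant multiple of $s$, substituting the preferred slope can only decrease (7).

*Upper bound.* Sites $x,y$ within $5\sqrt d\,s$ of each other are joined by a transfer. Otherwise, after choosing the axis and the order of $x,y$, their shortest displacement is $D(1,p_0)$ with $5s<D\le\pi$ and $p_0\in[-1,1]^m$. Take $\xi$ in this direction. Choose $p_*\in\mathcal P$ within $s$ of $p_0$, and a network on this axis whose $\phi$ suits $p_*$.

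Transfer from $x$ to a wall between $s$ and $2s$ ahead, at a site within $O(s^2)$ of the geodesic $xy$. Follow preferred slopes to a wall between $s$ and $2s$ short of $y$. At the seam, use any available slope within $s$ of $p_0$. All these steps belong to the network.

By the second inequality of Lemma 6, we finish within $O(\Lambda s^2)$ of the geodesic. Now transfer to $y$. Both transfers make an angle $O(\Lambda s)$ with $\xi$, so each has excess at most $T+O(\Lambda^2s^3)$. The whole path costs at most $d_M(x,y)+O(T)$.

*Lower bound.* Take a cheapest path and lift it to $\mathbb R^d$. Let $\xi$ point along its total displacement (choose any $\xi$ if this is zero). Its cost is at least $d_M$ plus its total excess. By the upper bound, it has $O(\nu)$ steps.

Two consecutive steps cannot have opposite senses. If they did, their cost would exceed the geodesic distance between their outer ends by $cs$, contradicting the upper bound. So the path consists of monotone runs of steps, separated by transfers.

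Each run has excess at least $-O(\Lambda s^3)$. To see this, reverse both the run and $\xi$ if necessary, so that the run is forward. If no step has negative excess, there is nothing to prove. Otherwise some step makes an angle $O(s)$ with $\xi$, so $\xi$ has the form considered in the cancellation estimate. Apply that estimate between crossings of the seam. There are $O(1)$ crossings, each with excess at least $-O(s^3)$.

Each transfer has excess at least $T-O(s^3)$, which for large $\nu$ outweighs the deficit of one run. The number of runs exceeds the number of transfers by at most one. So the total excess is at least $-O(\Lambda s^3)$. □

**Proof of statement 2.** It remains to remove the tolls. At each site $x$, divide the incident edges into groups so that:

1. edges in one group have the same toll;
2. any two chords in one group leave $x$ at an angle of at most $\pi/3$;
3. a chord shorter than $sh$ is alone in its group.

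Each network has $O(1)$ sites within $sh$ of $x$, so $O(\log\nu)$ groups suffice.

For a group with toll $T'$, add two vertices. The *port* is placed at $x$. The *bend* is a point of $M$ at Euclidean distance $T'/4$ from $x$, and is joined to both $x$ and the port. Reattach the edges of the group to the port. Call the resulting graph $G$, and measure its edges by their Euclidean lengths alone. For the moment, distinct vertices may occupy the same point.

Passing between a site and a port costs half the toll, so $d_G\le d_\Gamma$ on sites. Every new vertex is within $O(T)$ of its site in both $d_G$ and $d_M$. Hence $d_G\le d_M+O(T)$ on all vertices.

A path can evade a toll only by entering and leaving a port along two reattached edges. Let their lengths be $l\ge l'\ge sh$. By the angle condition, their outer ends are at most $l$ apart. These ends therefore have geodesic distance at most $l+O(s^3)$, and graph distance at most $l+O(T)$. This is less than $l+l'$, since $sh$ has order $s^2$. Thus a shortest path evades no toll, and $d_G=d_\Gamma$ on sites.

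It follows that $|d_G-d_M|=O(T)$ on all vertices. A sufficiently small perturbation within $M$ makes the vertices distinct and preserves this bound. We have constructed an $O(1/\nu)$-sample of $O(\nu^{2d-1}\log^2\nu)$ points, with absolute error $O(\nu^{-3}(\log\nu)^{2J})$. Now choose $\nu$ as large as the budget $N$ permits. □

## 6 Concluding Remarks

The lower bounds in Main Theorems C and D apply to every way of choosing edges, including the $K$-rule of [1]. They do depend on measuring edges by their Euclidean lengths. On a closed manifold, the mesh estimator of [5] has relative error $O(N^{-2/d})$ on a well-spread sample. By Main Theorem C, no graph matches this in any dimension $d\ge2$. By Main Theorem D, no graph matches it even in absolute error once $d\ge3$.

We have assumed $\lambda_1\le\lambda_2$. If $\lambda_2<\lambda_1$, the lower bounds apply with $\lambda_2$ replaced by $\lambda_1$, but we claim no matching construction. We have not tried to optimise the constants.

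Finally, the construction in Section 5 uses knowledge of the manifold, so it is an example rather than an estimator. It shows that the exponent $3/(2d-1)$ cannot be improved in a lower bound valid for all curved manifolds. We do not know whether the logarithms can be removed, or whether every curved manifold attains this exponent.

## Appendix: Proof of Lemma 6

Estimates of this kind are classical for boxes [14]. We give a Fourier argument which is uniform over the cells $V_p$.

Let $F$ be $g_p$ or a coordinate of $r_p$, and let $\bar F$ be its mean. Then $F(u)=A(r_p(u))$, where $A$ is a polynomial of degree at most two with bounded coefficients. Fix a smooth, compactly supported $\chi:\mathbb R^m\to[0,1]$ which equals $1$ on every $V_p$. Adding a constant to $A$ does not change $F-\bar F$, so we may assume that $A\ge0$ on the support of $\chi$.

Write $V_p=\bigcap_j\{u:\langle n_j,u\rangle\le c_j\}$, with unit vectors $n_j$ and one inequality for each facet. The number of facets is at most a constant $J_0$. Choose a constant $R\ge1$ which bounds every $|\langle n_j,u\rangle-c_j|$ on the support of $\chi$.

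Let $\psi^+$ equal $1$ on $[-R,0]$, and let $\psi^-$ equal $1$ on $[-R,-1/\nu]$. Let both fall linearly to zero over a distance $1/\nu$ at each end. Put

$$F^\pm(u)=\chi(u)A(u)\prod_j\psi^\pm(\langle n_j,u\rangle-c_j).$$

Then $F^+\ge0$, and $F^+=A$ on $V_p$. Also $F^-\le A$ on $V_p$, and $F^-$ vanishes outside the interior of $V_p$. Hence

$$\sum_{k\in\mathbb Z^m}F^-(u+k)\le F(u)\le\sum_{k\in\mathbb Z^m}F^+(u+k),\qquad\int(F^+-F^-)=O(1/\nu).$$

The Fourier transform of $\psi^\pm$ at $y$ is $O(\min(1,\,1/|y|,\,\nu/y^2))$, so its $L^1$ norm is $O(\log\nu)$. By Fourier inversion in each factor, $F^\pm$ is a superposition of functions $\chi(u)A(u)e^{2\pi\sqrt{-1}\langle\xi,u\rangle}$, with total absolute weight $O((\log\nu)^{J_0})$. The Fourier transform of $\chi A$ decays rapidly, so its absolute values have a uniformly bounded sum over any translate of $\mathbb Z^m$. Therefore

$$\sum_{k\in\mathbb Z^m}|\widehat{F^\pm}(k)|=O((\log\nu)^{J_0}).$$

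Now expand the two periodic bounds for $F$ in Fourier series, and sum the resulting geometric progressions. For every $u$ and every interval $I$ of at most $\nu$ integers,

$$\Big|\sum_{i\in I}\big(F(u+i\phi)-\bar F\big)\Big|\le O(1)+\sum_\pm\sum_{k\ne0}|\widehat{F^\pm}(k)|\,\min\Big(\nu,\ \frac1{\operatorname{dist}(\langle k,\phi\rangle,\mathbb Z)}\Big).$$

The right-hand side does not depend on $u$ or $I$. For $k\ne0$, the number $\langle k,\phi\rangle$ is uniformly distributed modulo $1$, so each minimum has expectation $O(\log\nu)$. The right-hand side therefore has expectation $O((\log\nu)^{J_0+1})$.

Add these bounds over the $m+1$ choices of $F$. Markov's inequality gives the lemma with $J=J_0+2$, for all large $\nu$. □
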